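# A Converse to the Sum-Product Theorem for Pairwise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A model can be summed efficiently once it is written as a small decomposable sum-product function. Which models can be written this way, and can the representation be found? We answer both questions for positive pairwise models of bounded chromatic number, a class that includes all restricted and deep Boltzmann machines. Up to polylogarithmic factors, the logarithm of the size of the smallest sum-product network approximating such a model equals a new width of its coupling matrix. If any network of size $s$ exists, whatever its structure, our algorithm constructs one in time quasi-polynomial in $s$. The same guarantee holds for all pairwise models when the comparison is with deterministic networks, structured networks, or exact min-sum functions. For unrestricted networks the chromatic number cannot be removed from the characterization: we give an Ising model on which context-specific decomposition yields an exponential saving.

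## 1. Introduction

The sum-product theorem of Friesen & Domingos (2016) says that a sum-product function (SPF) can be summed efficiently if the factors of each product have disjoint scopes. Such decomposable functions reach far beyond low treewidth, and Friesen and Domingos proposed learning them by alternately partitioning variables and clustering instances. This leaves two questions open. If treewidth does not determine the size of the best decomposable representation, what does? And when a small representation exists, can an algorithm find one? Both are difficult because an SPF may split its variables differently in different parts of the space.

We address these questions for pairwise models, such as Ising and Potts models, Boltzmann machines, and quadratic programs over a box. The governing quantity is the *coupling width*. It charges a cut of the variables for the rank of the strong interactions that cross it, plus the total strength of the remaining ones. Our lower bounds are unconditional and apply to each individual model.

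We first prove that small decomposable representations force small coupling width. The proof also finds a tree of nearly optimal width, which gives a compilation algorithm and a structure learner that compete with the best representation. We then apply these to probabilistic inference and nonconvex optimization, and show that hard constraints admit no such result unless NP has randomized quasi-polynomial algorithms.

## 2. The converse theorem

We write $|\cdot|$ for Euclidean length, $\|\cdot\|$ for the operator norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, padded with zeros. The norm $\|Y\|_{\infty\to1}$ is the maximum of $a^\top Yb$ over sign vectors $a,b$.

**Definition 1.** Fix a constant $q$. A *pairwise model* on variables $X_1,\dots,X_n$, $n\ge2$, is a function
$$F(x)=\exp\Big(\tfrac12 z(x)^\top Jz(x)+\sum_i u_i(x_i)\Big),\qquad z(x)=(z_1(x_1),\dots,z_n(x_n))\in\mathbb R^N .$$
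Each feature vector $z_i$ has dimension $q_i\le q$ and length at most $q$, and the convex hull of its range contains $[-1,1]^{q_i}$. The $u_i$ are arbitrary real functions. The matrix $J$ is symmetric, has zero diagonal blocks, and has entries of magnitude at most $W$, where $W\ge2$.

Taking the features to be vertices of a simplex gives every positive pairwise Markov network with bounded domains. Continuous domains are also allowed. For sets of variables $A,B$, we write $J_{AB}$ for the corresponding block of $J$ and $P_A$ for the projection onto the coordinates of $A$. Let $\chi$ be the chromatic number of the graph joining $i$ to $j$ when $J_{ij}\ne0$. Layered Boltzmann machines have $\chi\le2$, however dense they are.

Throughout, $a\lesssim b$ means $a\le b\,\log^{O(1)}(nW)$, with constants depending only on $q$.

An SPF is a directed acyclic graph of sums and products whose leaves are constants or univariate functions. Its size is its number of edges, taken to be at least 2. It is *decomposable* if the children of each product have disjoint scopes. We use the semirings $(\mathbb R_+,+,\times)$ and $(\mathbb R_+,\max,\times)$. A decomposable SPF on the first is a *sum-product network* (SPN). The second becomes the min-sum semiring on taking negative logarithms.

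**Definition 2.** A decomposable SPF $S$ has *error* $\Delta$ if $|\ln S(x)-\ln F(x)|\le\Delta$ for all $x$. It is *deterministic* if at most one child of each sum is nonzero on any input. It is *structured* if the children of each sum have equal scopes, each product has at most two children of nonempty scope, and any two scopes are nested or disjoint.

Error $\Delta$ is what is needed to answer all evidence queries within a factor $e^\Delta$. Structured SPFs follow one fixed tree of variables (Pipatsrisawat & Darwiche, 2008).

**Definition 3.** For a matrix $Y$, let
$$\kappa(Y)=\min_L\big(\operatorname{rank}L+\|Y-L\|_{\infty\to1}\big),$$
and put $\kappa(A,B)=\kappa(J_{AB})$. The *coupling width* is
$$w(J)=1+\min_T\max_{v\in T}\kappa(V_v,[n]\setminus V_v),$$
where $T$ ranges over binary trees with leaf set $[n]$, and $V_v$ is the set of leaves below $v$.

The function $\kappa$ is subadditive and does not increase on passing to a submatrix. In particular, the sum of a bounded-treewidth matrix, a bounded-rank matrix, and a dense matrix of bounded $\infty\to1$ norm has bounded coupling width.

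**Theorem 1 (Converse theorem).** *Let $F$ be a pairwise model.*

*(i) $F$ has a structured SPN of error 1 whose size $s$ satisfies $\log s\lesssim w(J)$.*

*Conversely, let $S$ be any decomposable SPF on either semiring, with size $s$ and error $\Delta$. Put $k=\log s+\Delta$. Then*

*(ii) $w(J)\lesssim\chi^3k$;*

*(iii) $w(J)\lesssim k$ if $S$ is deterministic or structured;*

*(iv) $w(J/n)\lesssim k$.*

Because $S$ may use different cuts on different inputs, a lower bound needs one input distribution that is hard for every cut. We specify it by a covariance. A *probe* on a set $V$ of variables is a positive semidefinite matrix $\Sigma$ on their coordinates with diagonal entries at most 1. For $A\subseteq V$, define
$$\rho(Y)=\sum_a\min(1,\sigma_a(Y)),\qquad \rho_\Sigma(A)=\rho\big(\Sigma^{1/2}P_AJP_{V\setminus A}\Sigma^{1/2}\big).$$
Grothendieck's inequality gives (Appendix A)
$$\rho_\Sigma(A)\le2\kappa(A,V\setminus A).\tag{1}$$
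Call $A$ a *balanced cut* of $V$ if $|V|/3\le|A|\le2|V|/3$. The proof uses three lemmas, proved in Appendices B–D. In the first two, $|V|\ge2$.

**Lemma 1.** *Let $S$ and $k$ be as in Theorem 1. For every probe $\Sigma$ on $V$, some balanced cut has $\rho_\Sigma(A)\lesssim\chi^3k$. The factor $\chi^3$ can be omitted if $S$ is deterministic or structured. Also, some balanced cut has $\kappa(J_{A,V\setminus A}/n)\lesssim k$.*

**Lemma 2.** *A procedure* CutAndProbe$(V)$*, running in time $\operatorname{poly}(n,W)$, returns a set $C\subset V$ and a probe $\Sigma$. Both $C$ and $V\setminus C$ have size at least $|V|/20$, and every balanced cut $A$ satisfies*
$$\kappa(C,V\setminus C)\lesssim1+\rho_\Sigma(A).$$

**Lemma 3.** *Let $K\ge1$ and $0<\varepsilon\le1$, and suppose a binary tree of depth $O(\log n)$ on the variables is given.*

*(a) If $\kappa(A,B)\le K$ for all siblings $A,B$, a randomized algorithm builds a structured SPN of error $\varepsilon$ in time $\exp(O(K\log^3(nW/\varepsilon)))$.*

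*(b) If $\kappa(\gamma J_{AB})\le K$ for all siblings, where $\gamma=2q^2n(N+2)/\varepsilon$, the SPN can also be made deterministic.*

*Proof of Theorem 1.* Splitting $[n]$ recursively with Lemma 2 gives a tree of depth $O(\log n)$. Let $K$ be the largest value of $\kappa$ between siblings. The complement of a node is the union of the siblings along its path to the root, so $w(J)\le1+O(K\log n)$.

At each node, apply Lemma 1 to the probe returned by Lemma 2. This gives $K\lesssim\chi^3k$, or $K\lesssim k$ in the two special cases, proving (ii) and (iii). Splitting recursively with the last assertion of Lemma 1 proves (iv).

For (i), fix $V$ and descend an optimal tree, always entering the child that contains more of $V$. This finds a balanced cut of $V$ with $\kappa(A,V\setminus A)\le w(J)$. Hence $K\lesssim w(J)$ by (1) and Lemma 2, and Lemma 3(a) applies. ∎

The closest earlier converse we know is that of Amarilli et al. (2020). They show that treewidth determines the decomposable size of every monotone CNF of bounded arity and degree. There, the presence of an edge is enough to force a cost. Here the numerical weights matter, and a complete graph may be easy or hard. Chandrasekaran et al. (2008) show, under complexity assumptions, that treewidth is unavoidable when the potentials on a graph are chosen adversarially. Martens & Medabalimi (2014) prove an SPN lower bound for one particular distribution, and we use their expansion into balanced products.

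Coupling width combines rank-width (Oum & Seymour, 2006) with approximation in cut norm (Frieze & Kannan, 1999). Rank decompositions support dynamic programming for quadratic phases over $\mathbb F_2$ (de Colnet et al., 2026), and Chen et al. (2018) convert Boltzmann machines to tensor networks using graph separators. Neither gives a matching lower bound against arbitrary SPNs. Theorem 1 concerns representations only. Sampling methods, such as that of Koehler et al. (2022), are not subject to it.

## 3. Inference in non-decomposable models

The proof gives the following algorithm. We assume exact real arithmetic, with eigendecomposition and convex quadratic programming as polynomial-time primitives. As in the sum-product theorem, a univariate leaf can be summed at unit cost. Randomized algorithms succeed with probability at least $2/3$.

> **Algorithm 1.** Compile a pairwise model.
>
> **Input:** a pairwise model $F$ and an accuracy $0<\varepsilon\le1$.
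> **Output:** a structured SPN of error $\varepsilon$.
>
> 1. Start with a tree whose only node is $[n]$.
> 2. While a leaf $V$ has $|V|\ge2$, run CutAndProbe$(V)$ and give $V$ the children $C$ and $V\setminus C$.
> 3. Return the SPN that Lemma 3(a) builds on this tree.

We showed above that all siblings in this tree have $\kappa\lesssim w(J)$. The running time is therefore
$$\exp\big(w(J)\log^{O(1)}(nW/\varepsilon)\big).\tag{2}$$
Combining (2) with Theorem 1 gives the following.

**Corollary 1.** *Suppose some SPN of size $s$ approximates $F$ within a factor $s$ everywhere. Suppose also that $\chi\le\log^{O(1)}n$, or that this SPN is deterministic or structured. Then Algorithm 1, given only $F$ and $\varepsilon$, produces an SPN of error $\varepsilon$ in time $s^{\log^{O(1)}(nW/\varepsilon)}$.*

For these models, the mere existence of a small decomposable representation, even a crude one, makes approximate inference quasi-polynomial.

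## 4. Learning tractable pairwise models

Algorithm 1 reduces structure learning to parameter estimation. Consider an Ising distribution with $z_i(x_i)=x_i\in\{\pm1\}$, $u_i(x_i)=h_ix_i$, and $|h_i|+\sum_j|J_{ij}|\le\lambda$ for every $i$. Klivans & Meka (2017) estimate its parameters to total $\ell_1$ error $\varepsilon$, with high probability, from $e^{O(\lambda)}\operatorname{poly}(n/\varepsilon)$ independent samples and in comparable time.

**Corollary 2.** *If such a distribution satisfies the hypotheses of Corollary 1, an SPN of error $\varepsilon$ can be learned from $e^{O(\lambda)}\operatorname{poly}(n/\varepsilon)$ samples, in additional time $s^{\log^{O(1)}(nW/\varepsilon)}$.*

*Proof.* Estimate the parameters to total error $\varepsilon/8$. The estimated matrix has width at most $w(J)+1$. Compile the estimate with error $\varepsilon/8$, normalize, and use (2). ∎

In the setting of Friesen and Domingos, examples come labeled with $F(x)$, and no condition on $\lambda$ is needed. On domains of size at most $d$, a nonzero sum of pair functions is nonzero on at least a $d^{-2}$ fraction of inputs. Until $\ln F$ is determined, each uniformly random example therefore lowers the dimension of the consistent set with probability at least $d^{-2}$. For constant $d$, $O(n^2)$ examples suffice.

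## 5. Applications to specific semirings

### 5.1 Probabilistic inference

Parts (i) and (ii) of Theorem 1 determine the SPN size of every layered Boltzmann machine, viewed as a joint distribution, up to polylogarithmic factors in the exponent. They also show that varying the decomposition with the context gains at most a quasi-polynomial factor for these models. For general Ising models it can gain much more.

**Theorem 2.** *For infinitely many $n$ there is an Ising model with $W=2$, $\chi=O(\sqrt n)$ and $w(J)=\Omega(\sqrt n)$ that has a tree-shaped SPN of error 1 and size $n^{O(\log n)}$. Every deterministic or structured SPF of error 1 for it has size $\exp(\sqrt n/\log^{O(1)}n)$.*

The proof is in Appendix E. Thus Theorem 1(ii) needs a factor that is nearly linear in $\chi$, at least.

### 5.2 Nonconvex optimization

In the min-sum semiring we need no condition on the graph or on the competing representation. Write $E=-\ln F$ for the energy.

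**Corollary 3.** *Let $0<\varepsilon\le1$. Suppose some decomposable min-sum function of size $s$ equals $E$, or is within $\varepsilon/n^3$ of it everywhere. Then a decomposable min-sum function within $\varepsilon$ of $E$ can be constructed in time $s^{\log^{O(1)}(nW/\varepsilon)}$. Hence a point of energy at most $\min E+2\varepsilon$ can be found in that time.*

*Proof.* Take $\gamma=O(n^2/\varepsilon)$ as in Lemma 3. Multiplying the leaves by $-\gamma n$ and exponentiating gives a max-product SPF for $F^{\gamma n}$ with error $O(1)$. By Theorem 1(iv),
$$w(\gamma J)\le\log s\cdot\log^{O(1)}(nW/\varepsilon).$$
Build the tree of Algorithm 1 for $\gamma J$ and apply Lemma 3(b). The result is deterministic, so replacing sums by maxima does not change its value. Take negative logarithms. ∎

### 5.3 Constraint satisfaction

Positivity is essential. Encode a 3-CNF as a bipartite pairwise constraint problem, with one extra variable per clause ranging over that clause's satisfying assignments. If the formula has at most one solution, the resulting function is zero or a product of indicators, so it has a linear-size decomposable SPF. Deciding satisfiability under this promise is NP-hard under randomized reductions (Valiant & Vazirani, 1986). Extending Corollary 1 to zero potentials would therefore put NP in randomized quasi-polynomial time.

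Replacing the zeros by $e^{-Cn}$, for a large constant $C$, shows the same for a hypothesis stated in total variation instead of pointwise error.

## 6. Conclusion

For positive pairwise models of bounded chromatic number, coupling width determines the cost of decomposability, and a nearly optimal structure can be found and learned. The same width governs deterministic and structured representations of all pairwise models from below, and yields a general guarantee for optimization.

Our bounds are quasi-polynomial, and they do not cover subtraction or higher-order potentials. We also leave open whether an unrestricted small SPN always makes inference quasi-polynomial when $\chi$ is large. By Theorem 2, such an algorithm could not work by compiling the model to a single variable tree.

## A. Properties of probes

By the Eckart–Young–Mirsky theorem, $\rho(Y)=\min_L(\operatorname{rank}L+\|Y-L\|_*)$, where $\|\cdot\|_*$ is the nuclear norm. So $\rho$ is subadditive and does not increase under multiplication by contractions. Also $\rho(cY)\le c\rho(Y)$ for $c\ge1$, and $|\operatorname{tr}Y|\le\max(1,\|Y\|)\rho(Y)$.

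Grothendieck's inequality states that $\sum R_{uv}\langle a_u,b_v\rangle\le2\|R\|_{\infty\to1}$ for vectors of length at most 1. For probes $\Sigma,\Sigma'$ it gives $\|\Sigma^{1/2}R\Sigma'^{1/2}\|_*\le2\|R\|_{\infty\to1}$. Hence
$$\rho(\Sigma^{1/2}Y\Sigma'^{1/2})\le2\kappa(Y),\tag{3}$$
which includes (1).

The value $\rho_\Sigma(A)$ makes sense for any positive semidefinite $\Sigma$, and depends only on its diagonal blocks on $A$ and $V\setminus A$. If $\Sigma\preceq c\Gamma$ with $c\ge1$, then $\rho_\Sigma(A)\le c\rho_\Gamma(A)$.

Finally, $\rho_\Sigma(A)$ is concave in $\Sigma$. If $\Sigma$ is an average of matrices $\Sigma_t$, write $\Sigma_t^{1/2}=C_t\Sigma^{1/2}$, where the average of $C_t^\top C_t$ is at most the identity. The maps $Y\mapsto C_tYC_t^\top$ do not increase rank. By Cauchy–Schwarz on each rank-one term, they do not increase the nuclear norm on average.

## B. Proof of Lemma 1

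Assume $k\le N$, since otherwise the bounds are trivial. Fix the variables outside $V$. We extend the products of $S$ to a continuous domain, and show that one of them is accurate on a set of large Gaussian measure.

### B.1 Balanced products

Make all products binary. Insert univariate factors equal to 1 so that the root has scope $V$ and the children of each sum have equal scopes.

Expand $S$ into parse trees, which keep one child of each sum and both children of each product. In each parse tree, descend into the child of larger scope, breaking ties by the least variable. Stop when the scope first has size at most $2|V|/3$. This scope is a balanced cut. Grouping parse trees by their stopping node gives
$$S=\bigoplus_{j\le s'}g_j(x_{A_j})h_j(x_{B_j}),\qquad B_j=V\setminus A_j,\quad s'=O(sn).$$
Discard terms that vanish identically. If $S$ is structured, all the $A_j$ coincide. If $S$ is deterministic, the terms have disjoint supports.

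Fix $j$, drop it from the notation, and write $a,b$ for the features on $A,B$. Absorb into $g,h$ the parts of $F$ that depend on only one side, and a factor $e^\Delta$. This gives functions with values in $[-\infty,\infty)$ such that
$$\alpha(x_A)+\beta(x_B)\le a^\top J_{AB}b .$$
At every $x$, the slack is at most $\delta_0=2\Delta+\ln s'$ for some $j$. Put $R=qn+1$ and define
$$\psi(b)=\inf_{x_A}\big[a(x_A)^\top J_{AB}b-\alpha(x_A)\big],\qquad \varphi(a)=\inf_{|b|\le R}\big[a^\top J_{AB}b-\psi(b)\big].$$
These functions are finite and concave, and at feature vectors they dominate $\beta$ and $\alpha$. Therefore, on $|a|,|b|\le R$, the gap
$$G_j(a,b)=a^\top J_{AB}b-\varphi(a)-\psi(b)$$
is nonnegative, convex in each argument separately, and $\operatorname{poly}(n,W)$-Lipschitz. Every feature vector has $G_j\le\delta_0$ for some $j$.

### B.2 Passing to Gaussian measure

Let $\mathcal G$ be standard Gaussian measure and $\mathbb B$ the unit ball. Cauchy–Schwarz gives
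$$\mathcal G(E+v)\ge\mathcal G(E)^2e^{-|v|^2}.\tag{4}$$
Choose $\nu=\Theta(1/\sqrt{\log N})$ so that any centered Gaussian vector $g$ with at most $N$ coordinates and variances at most 1 has $\Pr[\|2\nu g\|_\infty\le\frac12]\ge\frac12$.

For $\|y\|_\infty\le1$, define a product distribution $\mu_y$ on assignments whose feature mean is $y$. First round the coordinates of $y$ independently and without bias to $\pm1$. Then draw each variable from a fixed finitely supported distribution whose feature mean is its rounded block. The distribution $\mu_y$ is affine in each coordinate of $y$. We use the same symbol for the law of the features.

**Lemma 4.** *Let $C$ be convex, $\|y\|_\infty\le\frac12$, and $\mu_y(C)\ge e^{-\ell}$, where $1\le\ell\le\operatorname{poly}(n,W)$. For $\eta=1/\operatorname{poly}(n,W)$ and standard Gaussian $g$,*
$$-\ln\Pr[y+\nu g\in C+\eta\mathbb B]\lesssim\ell .$$

*Proof.* The distribution $\mu_y$ is the average of $\mu_{y+2\nu g}$ over $g$ conditioned on $\|2\nu g\|_\infty\le\frac12$. So, with probability at least $e^{-\ell}/4$, we have $\mu_{y+2\nu g}(C)\ge e^{-\ell}/2$. For such $g$, Hoeffding's inequality applied to a separating hyperplane shows that $y+2\nu g$ is within $O(\sqrt\ell)$ of $C$.

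Put $C'=(C-y)/(2\nu)$. By Gaussian concentration, $T=C'+r\mathbb B$ has measure at least $3/4$ for some $r=O(\sqrt\ell/\nu)$. The symmetric convex set $T_0=T\cap(-T)$ has measure at least $1/2$.

We now use the packing argument for the dual Sudakov inequality (Ledoux & Talagrand, 1991). Take a maximal set $\mathcal N\subset r\mathbb B$ for which the sets $4v+T_0$, $v\in\mathcal N$, are disjoint. By (4), $|\mathcal N|\le4e^{16r^2}$. By maximality,
$$r\mathbb B\subseteq\mathcal N+\tfrac12T_0\subseteq\mathcal N+\tfrac12C'+\tfrac12r\mathbb B .$$
Iterate $t$ times and add the set $2^{-t}T$, which contains 0. By convexity,
$$T\subseteq\mathcal N_t+2C'+2^{1-t}r\mathbb B,$$
where $\mathcal N_t\subset2r\mathbb B$ has at most $|\mathcal N|^t$ points. Choose $t=O(\log(r/\eta))$ with $2^{1-t}r\le\eta$. The pigeonhole principle and (4) give $\mathcal G(2C'+\eta\mathbb B)\ge e^{-O(r^2t)}$, which implies the claim. ∎

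For a probe $\Sigma'$, draw $y\sim N(0,\nu^2\Sigma')$. Call $j$ *heavy for $\Sigma'$* if
$$\mathbb E\big[\mathbf 1\{\|y\|_\infty\le\tfrac12\}\,\mu_y(G_j\le\delta_0)\big]\ge1/(4s'^2).$$
Every probe has a heavy index, by the pigeonhole principle.

Let $j$ be heavy. With probability $1/\operatorname{poly}(s')$, the vector $y$ lies in the half-cube and $\mu_y(G_j\le\delta_0)\ge1/\operatorname{poly}(s')$. Fix such a $y$. For a $1/\operatorname{poly}(s')$ fraction of $a$, the convex set of $b$ in the feature hull with $G_j(a,b)\le\delta_0$ has probability $1/\operatorname{poly}(s')$. Apply Lemma 4 to these sets to replace $b$ by a Gaussian vector. Then condition on $b$ and do the same for $a$. With $\eta$ small enough, each replacement increases the gap by at most $1/2$.

Put $\delta=\delta_0+1$ and $\Gamma=\nu^2(\Sigma'+\mathrm{Id})$. After averaging over $y$, we find that
$$E=\{g:\ \Gamma^{1/2}g=(a,b),\ |a|,|b|\le R,\ G_j(a,b)\le\delta\}$$
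satisfies $\mathcal G(E)\ge e^{-k_1}$, where $1\le k_1\lesssim k$.

### B.3 Cycles bound the spectrum

Let $Q=\Gamma^{1/2}P_AJP_B\Gamma^{1/2}$, with symmetric part $Q_s$ and antisymmetric part $Q_a$. Take $g_1,\dots,g_r\in E$, indexed cyclically. The gap is at most $\delta$ at each $(a_t,b_t)$ and nonnegative at each $(a_t,b_{t+1})$. When we subtract and sum, $\varphi$ and $\psi$ cancel:
$$\sum_tg_t^\top Q(g_t-g_{t+1})\le r\delta.\tag{5}$$

**Claim.** For every integer $m\ge5k_1$, the matrix $Q_s$ has fewer than $m$ eigenvalues above $32\delta/m$.

Otherwise, take a subspace spanned by $m$ such eigenvectors. Its ball of radius $\sqrt m/2$ contains $2^m$ points $v$ at mutual distance at least $\sqrt m/4$. For $r=2$, (5) says $(g-g')^\top Q_s(g-g')\le2\delta$, so the sets $E+v$ are disjoint. By (4), their total measure is at least $2^me^{-2k_1-m/4}>1$, a contradiction.

If $\Sigma'$ commutes with $P_A$, the nonzero eigenvalues of $Q_s$ are $\pm\sigma_a(Q)/2$. In that case
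$$\sigma_m(Q)\le64\delta/m\quad(m\ge5k_1),\qquad \rho_{\Sigma'}(A)\le\nu^{-2}\rho(Q)\lesssim k.\tag{6}$$

**Structured SPFs.** There is only one cut. Apply (6) to $\Sigma'=\Sigma_{AA}\oplus\Sigma_{BB}$, and use $\rho_\Sigma(A)=\rho_{\Sigma'}(A)$.

**Deterministic SPFs.** The support of each term is a product set on which $G_j\le\delta_0$. For $y\sim N(0,\nu^2\Sigma)$, one of these supports has expected $\mu_y$-measure at least $1/(2s')$, counting only $y$ in the half-cube. So does each of its two sides. Making $y_A$ and $y_B$ independent shows that this $j$ is heavy for $\Sigma_{AA}\oplus\Sigma_{BB}$. Again (6) applies.

**The bound for $J/n$.** Take $\Sigma'=0$. For $m=\lceil5k_1+\delta/\nu^2\rceil$, (6) gives $\sigma_m(J_{AB})\le64$. Hence $\kappa(J_{AB}/n)\le m+64N/n\lesssim k$.

**General SPFs.** Fix a proper coloring, and let $Z$ be diagonal with entry $e^{2\pi ic/\chi}$ on color $c$. Put
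$$\Sigma'=\frac1\chi\sum_{t=0}^{\chi-1}Z^t\Sigma Z^{-t}\succeq\Sigma/\chi .$$
This probe keeps only the blocks of $\Sigma$ within color classes. Take a heavy index for it. The blocks of $Q_s$ within color classes vanish, so
$$-Q_s=\sum_{t=1}^{\chi-1}Z^tQ_sZ^{-t},$$
as in the proof of Hoffman's bound by Wocjan & Elphick (2013). Fix $m\ge5k_1$. By the claim and Weyl's inequalities, there is a subspace of codimension at most $\chi m$ on which $Q_s$ has norm at most $32\chi\delta/m$.

It remains to control $Q_a$. Put $\ell=2\chi m$ and suppose $\sigma_{2\ell}(Q_a)>0$. Compress $Q_a$ to the subspace just found. Restrict the result to an invariant subspace $\mathcal L$ carrying its top $\ell$ singular values, and call this map $\omega$. By interlacing, all singular values of $\omega$ are at least $\sigma_{2\ell}(Q_a)$.

By Fubini's theorem, $E$ has $\ell$-dimensional Gaussian measure at least $e^{-k_1}$ in some coset of $\mathcal L$. Discard the points farther than $3\sqrt\ell$ from the center of that coset. The remaining set $E'$ has volume at least $\frac12(2\pi)^{\ell/2}e^{-k_1}$.

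Fix $g_1\in E'$. For $u,v\in E'-g_1$, inequality (5) with $r=3$ reads
$$u^\top Qu+v^\top Qv-u^\top Qv\le3\delta .$$
The terms involving $Q_s$ are $O(\chi^2\delta)$. Exchanging $u$ and $v$ therefore gives $|u^\top\omega v|\le\delta_1=O(\chi^2\delta)$.

Let $\mathcal K$ be the closed symmetric convex hull of $E'-g_1$. Then $\omega\mathcal K\subseteq\delta_1\mathcal K^\circ$, where $\mathcal K^\circ$ is the polar body. The Blaschke–Santaló inequality gives $\operatorname{vol}\mathcal K\cdot\operatorname{vol}\mathcal K^\circ\le(2\pi e/\ell)^\ell$. Consequently
$$|\det\omega|\le4e^{2k_1}(e\delta_1/\ell)^\ell ,$$
and so $\sigma_{2\ell}(Q_a)=O(\chi\delta/m)$.

We conclude that $\sigma_{5\chi m}(Q)=O(\chi\delta/m)$ for all $m\ge5k_1$. Summing gives $\rho(Q)\lesssim\chi^2k$. Since $\Sigma\preceq\chi\nu^{-2}\Gamma$, we obtain $\rho_\Sigma(A)\lesssim\chi^3k$. ∎

## C. Proof of Lemma 2

We convert expensive blocks of $J$ into ordinary weighted graphs, and then run a metric rounding procedure against those graphs. Write $\Lambda=\log(nW)$.

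### C.1 Scaling a block

Fix disjoint sets of variables $I,I'$. Let $H$ be the symmetric matrix with off-diagonal block $J_{II'}$ and zero diagonal blocks. Put $p=\lceil\log_2N\rceil+1$ and $\Omega(t)=\min(1,|t|^p)$. For a positive diagonal matrix $D$, let $U=D^{-1/2}HD^{-1/2}$. The following scaling is in the spirit of Lewis (1978).

In time $\operatorname{poly}(n,W)$ we can find $D$ such that, for every coordinate $u$,
$$\Omega(U)_{uu}+\tfrac1{2N}\le D_u\le\Omega(U)_{uu}+\tfrac2N.\tag{7}$$
To do so, run gradient descent from $D=\mathrm{Id}$, in the variables $\ln D_u$, on
$$\sum_u\big(D_u-\tfrac1N\ln D_u\big)+\operatorname{tr}h(U),\qquad h(t)=\int_0^{|t|}\Omega(r)\,\frac{dr}r .$$
The partial derivatives are $D_u-1/N-\Omega(U)_{uu}$. Their signs keep small steps within $1/(2N)\le D_u\le4$. On this box the objective and the Lipschitz constant of its gradient are $\operatorname{poly}(n,W)$. So all partial derivatives have magnitude at most $1/(2N)$ after polynomially many steps, giving (7).

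Let $\tau=\operatorname{tr}\Omega(U)\le N$. Separating the eigenvalues of magnitude above 1 gives
$$J_{II'}=L+D_I^{1/2}U_0D_{I'}^{1/2},\qquad \operatorname{rank}L\le\tau/2,\quad\|U_0\|\le1,\quad\operatorname{tr}D\le\tau+2.\tag{8}$$
Thus $\kappa(I,I')\le\tau+1$.

By (7), $\Sigma=D^{-1/2}\Omega(U)D^{-1/2}$ is a probe. It has the form $\Sigma_I\oplus\Sigma_{I'}$ because $\Omega$ is even. The matrix $\Sigma^{1/2}H\Sigma^{1/2}$ has the singular values of $U\Omega(U)$. Eigenvalues of magnitude at most $1/2$ contribute at most 1 to $\tau$. Together with (3), this yields
$$\frac{\kappa(I,I')-2}4\le\frac{\tau-1}4\le\rho\big(\Sigma_I^{1/2}J_{II'}\Sigma_{I'}^{1/2}\big)\le2\kappa(I,I').\tag{9}$$

### C.2 From a block to a graph

For nonnegative weights $M$ on pairs of variables, let $|M|$ be the total weight and $M(\partial A)$ the weight of the pairs separated by $A$.

**Lemma 5.** *For the probe $\Sigma$ above, we can compute nonnegative weights $M$ on $I\times I'$ such that $\kappa(I,I')-2\lesssim|M|=O(N)$, and $M(\partial A)\le\rho_\Sigma(A)$ for every $A$.*

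*Proof.* Put $P=P_A$, $\bar P=\mathrm{Id}-P$ and $r=\rho(\Omega(U)^{1/2}PU\bar P\,\Omega(U)^{1/2})$. This equals $\rho(\Sigma^{1/2}PH\bar P\Sigma^{1/2})$. The latter matrix consists of two blocks of the matrix defining $\rho_\Sigma(A)$, so $r\le2\rho_\Sigma(A)$.

Fix $\theta\ge1/4$, and let $\Pi$ project onto the eigenvalues of $U$ of magnitude above $\theta$. Then $\rho(\Omega(\theta)\Pi PU\bar P\Pi)\le r$. Define
$$\alpha(t)=\frac\theta t\,\mathbf 1\{t>\theta\},\qquad\beta(t)=\min\Big(1,\frac\theta{|t|}\Big)\mathbf 1\{t\le\theta\},$$
and let $Y=\alpha(U)[U,P]\beta(U)P\Pi$. Since $|t\alpha(t)|$ and $|t\beta(t)|$ are at most $\theta$, we have $\|Y\|\le2\theta$. Using $[U,P]=\bar PUP-PU\bar P$,
$$Y=\alpha(U)\,\Pi\bar PUP\Pi-\alpha(U)\,\Pi[U,P]\Pi\,(\mathrm{Id}-\beta(U))P\Pi .$$
Hence $\rho(\Omega(\theta)Y)\le3r$. Take the trace of $\Omega(\theta)Y/\theta$ in an eigenbasis of $U$, with eigenvalues $\lambda_a$. This gives
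$$\Omega(\theta)\sum_{a,b}k_\theta(\lambda_a,\lambda_b)P_{ab}^2\le24r,\qquad k_\theta(x,y)=\mathbf 1\{x>\theta\ge y\}\frac{x-y}x\beta(y)\ge0.\tag{10}$$

Let $\theta_j=\frac12(1+1/p)^j$. For $j\ge0$, let $\phi_j$ be the trapezoid that equals 1 on $[\theta_j,\theta_{j+1}]$ and vanishes outside $\mathcal I_j=[\theta_{j-1},\theta_{j+2}]$.

Suppose $x>y$ and $\phi_j(x)\ne\phi_j(y)$, and let $\ell$ be the length of $[y,x)\cap\mathcal I_j$. For $\theta$ in this intersection we have $k_\theta(x,y)\ge\ell/(4\theta_{j+2})$:

- If $y\ge-\theta$, then $k_\theta=1-y/x\ge\ell/\theta_{j+2}$.
- If $y<-\theta$, then $\phi_j(y)=0$, so $x\le\theta_{j+2}$ and $k_\theta\ge\theta/x\ge1/4$.

Since $|\phi_j(x)-\phi_j(y)|=O(p\ell/\theta_j)$, it follows that
$$(\phi_j(x)-\phi_j(y))^2\le\frac{O(p^2)}{\theta_j}\int_{\mathcal I_j}k_\theta(x,y)\,d\theta .$$
The function $\Omega$ varies by only a constant factor on $\mathcal I_j$. Integrating (10) therefore gives
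$$\Omega(\theta_j)\,\|[\phi_j(U),P]\|_F^2=O(pr).$$

Give each pair of coordinates $u$ of $I$ and $v$ of $I'$ the weight $\sum_j\Omega(\theta_j)\phi_j(U)_{uv}^2$, and add these weights over the coordinates of each pair of variables. Only $O(p\Lambda)$ indices $j$ contribute, so $A$ separates weight $O(p^2\Lambda r)$.

The off-diagonal block of $\phi_j(U)$ has singular values $\phi_j(\lambda)/2$, for the positive eigenvalues $\lambda$. So the total weight is at least $(\tau-1)/(8e)$ and at most $O(N)$. Dividing by $O(p^2\Lambda)$ proves the lemma. ∎

### C.3 Sweeping a line

Place the variables in $2^h$ consecutive slots, where $4n\le2^h<8n$. Each empty slot defines a *sweep cut* between the variables on its two sides.

**Lemma 6.** *Suppose every sweep cut has $\kappa\ge K$. In an explicit polynomial-size family of pairs $(I,I')$, there is one whose members are separated by at least $\zeta2^h$ intervening slots, where $\zeta>0$ and*
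$$K\lesssim1+\zeta\,\kappa(I,I').$$

*Proof.* Assume $K\ge64h$, since otherwise there is nothing to prove.

*Choosing a scale.* Assign each pair of nonadjacent slots to the coarsest pair of nonadjacent dyadic cells containing them. The indices of these cells differ by $e\in\{2,3\}$. At a level with $m$ cells, such a pair of cells is relevant to at most a $4/m$ fraction of the slots. At least half the slots are empty. By subadditivity, some level and some $e$ therefore satisfy
$$\frac1m\sum_c\kappa(\text{cell }c,\text{ cell }c+e)\ge\frac K{16h}.$$

*A submodular surrogate.* For each $c$, take the probes in (9) for cells $c$ and $c+e$. Multiply row block $c$ and column block $c+e$ of $J$ by their respective square roots, and set unpaired row and column blocks to zero. Call the result $Q$. For sets of row cells $\mathcal R$ and column cells $\mathcal C$, define
$$f(\mathcal R,\mathcal C)=\int_1^\infty\ln\det\big(\mathrm{Id}+t^2Q_{\mathcal{RC}}Q_{\mathcal{RC}}^\top\big)\frac{dt}{t^2}.$$
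A singular value $\sigma$ contributes $\ln(1+\sigma^2)+2\sigma\arctan(1/\sigma)$. So, using (3),
$$\rho(Q_{\mathcal{RC}})\le f(\mathcal R,\mathcal C)\le O(\Lambda)\,\kappa(\mathcal R,\mathcal C).\tag{11}$$

Let $y=tQx+\xi$, with $x,\xi$ independent standard Gaussian vectors. The log-determinant is twice the entropy of $(y_{\mathcal R},x_{\mathcal C^c})$, up to a term that is additive over cells. Thus $f$ is jointly submodular in $(\mathcal R,\mathcal C^c)$, as for relay networks (Parvaresh & Etkin, 2014). Explicitly, the gain from adding rows decreases with the rows already present and increases with the columns present. The same holds with rows and columns exchanged.

Extend the line by empty cells. Let $\mu(a,b)\ge0$ be the mixed differences defined by
$$f((-\infty,a],[b,\infty))=\sum_{a'\le a,\ b'\ge b}\mu(a',b').$$
This is a real-valued analogue of the rank profile matrix (Dumas et al., 2015). Let $\mu_\ell$ be the total mass on pairs with $b-a=\ell$. By (9) and (11),
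$$\Phi:=\sum_{\ell\ge2}(\ell-1)\mu_\ell=\sum_cf((-\infty,c],[c+2,\infty))\ge\frac{mK}{128h}.\tag{12}$$

*Periodic bands.* For $g\in\{1,2,4,\dots,2^h\}$, put $L=2^{11}g$ and $\theta_t=\theta_0+t(2L+2g)$, where $\theta_0$ is an integer shift. Define bands of cells
$$R_t=(\theta_t-L,\theta_t],\qquad C_t=(\theta_t+g,\theta_t+g+L].$$
Our family consists of the pairs $I=\bigcup_tR_t$, $I'=\bigcup_tC_t$, over all levels, all $g$ and all shifts. For such a pair, $\zeta=g/m$.

Write $P_t=(-\infty,\theta_t]$, $T_t=(\theta_t+g,\infty)$ and $T_t'=T_t\setminus C_t$. Let $R_{\le t}$ be the union of the row bands up to $t$, and use similar notation for other unions. By submodularity,
$$\mu(R_t\times C_t)\le f(P_t,T_t)-f(P_t\setminus R_t,T_t)\le f(R_{\le t},T_t)-f(R_{<t},T_t).$$
The right side sums over $t$ to $\sum_t[f(R_{\le t},T_t)-f(R_{\le t},T_{t+1})]$. Split each difference at $T_t'$ and apply submodularity again:
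$$f(R_{\le t},T_t)-f(R_{\le t},T_t')\le f(I,C_{\ge t})-f(I,C_{>t}),$$
$$f(R_{\le t},T_t')-f(R_{\le t},T_{t+1})\le\mu\big(P_t\times(T_t'\setminus T_{t+1})\big).$$
The first bounds telescope. The second count disjoint sets of pairs with $b-a>L$. Hence
$$\sum_t\mu(R_t\times C_t)\le f(I,I')+\sum_{\ell>L}\mu_\ell .$$

A pair with $g<b-a\le L$ lies in some $R_t\times C_t$ for exactly $b-a-g$ shifts, and there are at most $4L$ shifts. Summing over them gives
$$\sum_{g<\ell\le L}(\ell-g)\mu_\ell\le4L\max_{\theta_0}f(I,I')+4L\sum_{\ell>L}\mu_\ell .$$

Now sum over $g$. If $2\le\ell\le2^{11}$, the coefficient of $\mu_\ell$ is at least $\ell-1$ on the left and zero on the right. If $\ell>2^{11}$, it is at least $11\ell-2\ell$ on the left and at most $8\ell$ on the right. Therefore
$$\Phi\le2^{13}\sum_gg\max_{\theta_0}f(I,I').$$
Combining this with (11) and (12) proves the lemma. ∎

### C.4 The procedure

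Let $v=|V|$. Let $\mathcal P$ be the polytope of $[0,1]$-valued pseudometrics on $V$ with $\sum_{i,j}d(i,j)\ge4v^2/9$. It contains the cut metric of every balanced cut.

Any $d\in\mathcal P$ yields two sets of size at least $v/20$ at distance at least $\ell_0=c/\log n$, for a small constant $c$. This is the region-growing argument of Leighton & Rao (1999):

- Suppose a ball of radius $1/20$ contains half the points. The average distance to it exceeds $0.17$, so at least $v/20$ points are at distance at least $1/10$ from it.
- Otherwise, repeatedly grow a ball among the remaining points, in steps of $\ell_0$, until the next shell has at most a tenth of the ball's size. Keep the ball and discard the shell. The balls have radius at most $1/20$, are $\ell_0$-separated, and cover at least $10v/11$ points. Each has fewer than $v/2$ points, so they can be grouped into two sets of the required size.

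Let $S_0$ be one of the two sets. Place variable $i$ in slot
$$\big\lfloor(2^h-1)\min(1,d(i,S_0)/\ell_0)\big\rfloor .$$
Every sweep cut has at least $v/20$ variables on each side. A pair in Lemma 6 has $d(I,I')\ge\zeta\ell_0$.

Apply Lemma 5 to every pair in the family, and keep the graph $M$ and probe that maximize $\langle M,d\rangle=\sum M_{ij}d(i,j)$. By Lemmas 5 and 6, the cheapest sweep cut has $\kappa\lesssim1+\langle M,d\rangle$.

Run this for $T$ rounds, choosing $d_t\in\mathcal P$ by projected online gradient descent on the losses $\langle M_t,\cdot\rangle$. The regret is $O(\operatorname{diam}\mathcal P\cdot\max_t|M_t|\cdot\sqrt T)$ (Zinkevich, 2003), which is at most $T$ for some $T=\operatorname{poly}(n)$. Let $\Sigma$ be the average of the probes $\Sigma_t$, and let $K$ be the least $\kappa$ of any sweep cut seen. For every balanced cut $A$,
$$K\lesssim1+\frac1T\sum_t\langle M_t,d_t\rangle\le2+\frac1T\sum_tM_t(\partial A)\le2+\frac1T\sum_t\rho_{\Sigma_t}(A)\le2+\rho_\Sigma(A).$$
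The last step is concavity. Return $\Sigma$ and the sweep cut with least $\tau$. By (9), this cut has $\kappa\le8K+2$. ∎

## D. Proof of Lemma 3

Put $\Lambda'=\log(nW/\varepsilon)$ and assume $K\le N$. A *statistic* is a sum of univariate functions whose values are polynomially bounded and lie on a grid of spacing $1/\operatorname{poly}(nW/\varepsilon)$. It takes $e^{O(\Lambda')}$ values. Every linear form below can be rounded to a statistic with arbitrarily small inverse-polynomial error.

**One pair of siblings.** By (8) and (9),
$$a^\top J_{AB}b=\sum_{t=1}^{O(K)}\ell_t(a)\ell_t'(b)+\langle u,v\rangle,$$
where the $\ell_t,\ell_t'$ are linear forms, $u=D_A^{1/2}a$ and $v=U_0D_B^{1/2}b$. Both $|u|^2$ and $|v|^2$ are $O(K)$. The exponential of the first part becomes a sum of products once we enumerate the rounded values of the $\ell_t(a)$.

For the second part, use $\langle u,v\rangle=\mathbb E\langle g,u\rangle\langle g,v\rangle$ for standard Gaussian $g$. Draw $m=\operatorname{poly}(n/\varepsilon)$ samples $g_t$. Let $\xi_t,\xi_t'$ be $\langle g_t,u\rangle,\langle g_t,v\rangle$ clipped to $[-T,T]$, where $T=C\sqrt{K\Lambda'}$ for a large constant $C$. Gaussian tail bounds and Hoeffding's inequality on a net show that, with high probability,
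$$y=\frac1{2m}\sum_t\big[(T+\xi_t)(T+\xi_t')+(T-\xi_t)(T-\xi_t')\big]$$
is within $\varepsilon/(4n)$ of $T^2+\langle u,v\rangle$ for all inputs. Every factor is nonnegative, and $0\le y\le2T^2$. The Taylor polynomial of $e^y$ of degree $O(T^2)$ has relative error at most $\varepsilon/(8n)$ on this range.

Expanding it, we approximate $\exp(a^\top J_{AB}b)$ within a factor $e^{\varepsilon/n}$ by a sum of $\exp(O(K\Lambda'^2))$ terms $g(x_A)h(x_B)$. Each factor is a nonnegative function of $O(K\Lambda')$ statistics.

**The whole tree.** For a tree node $v$, let $\tilde F_v$ be the product of the unary factors and sibling approximations below it. A *context* at $v$ chooses one term at each proper ancestor. It thereby specifies $O(K\Lambda'^2)$ statistics, which we restrict to $V_v$. For each context and each vector $c$ of values, create an SPF node computing
$$\tilde F_v(x)\cdot[\text{the restricted statistics equal }c].$$
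At a leaf this is a univariate function. At an internal node it is a nonnegative combination of products of two child nodes. The combination ranges over the terms at $v$, and over value vectors of the children whose inherited parts add to $c$.

The result is structured, has size $\exp(O(K\Lambda'^3))$, and has error at most $\varepsilon$. This proves (a).

For (b), apply (8) to $\gamma J_{AB}$ and divide by $\gamma$. The remainder contributes at most $q^2(N+2)/\gamma=\varepsilon/(2n)$, so we omit it. The input then determines every term and every value vector, which makes the SPF deterministic. ∎

## E. Proof of Theorem 2

For $m$ a power of 4, the space $\mathbb R^m$ has $m/2$ orthonormal bases such that vectors from different bases have squared inner product $1/m$ (Calderbank et al., 1997). Let $v_1,\dots,v_n$ be their union, so $n=m^2/2$. For $x\in\{\pm1\}^n$, define
$$F_{V,c}(x)=\exp\Big(-c\,\Big|\sum_{i\in V}x_iv_i\Big|^2\Big),\qquad F=F_{[n],1/n}.$$
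The couplings are $J_{ij}=-2\langle v_i,v_j\rangle/n$ for $i\ne j$. Each basis is an independent set, so $\chi\le m/2$.

**Width.** Let $\Sigma$ be the Gram matrix of the $v_i$, which is a probe. For a balanced cut $A$, put $T_A=\frac mn\sum_{i\in A}v_iv_i^\top$. The corresponding matrix for the complement is $\mathrm{Id}-T_A$. The matrix defining $\rho_\Sigma(A)$ has the same nonzero singular values as $T_A(\mathrm{Id}-T_A)$, which is positive semidefinite with norm at most $1/4$. Therefore
$$\rho_\Sigma(A)=\frac{m^2}{n^2}\sum_{i\in A,\,j\notin A}\langle v_i,v_j\rangle^2\ge\frac m{n^2}\Big(\frac{2n^2}9-nm\Big)=\frac{2m}9-2 .$$
Some balanced cut has $\kappa\le w(J)$, so (1) gives $w(J)=\Omega(\sqrt n)$. Theorem 1(iii) gives the size lower bound.

**A small SPN.** Let $\epsilon$ be the sign vector of a subset $A\subseteq V$. By the parallelogram law,
$$F_{A,2c}(x)\,F_{V\setminus A,2c}(x)=F_{V,c}(x)\,F_{V,c}(\epsilon\circ x),$$
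where $\circ$ is the coordinatewise product. For uniformly random $A$, the last factor has a mean $\zeta$ that does not depend on $x$. Jensen's inequality gives $\zeta\ge e^{-c|V|}$, the estimate that Koehler et al. (2022) use for rejection sampling.

Suppose $c|V|=O(1)$, and sample $n^4$ subsets. For large $n$, Hoeffding's inequality and a union bound show that both of the following hold with positive probability:

- For every $x$, the empirical mean of the last factor is within a factor $e^{1/n}$ of $\zeta$.
- Every sampled subset has size $|V|/2\pm O(\sqrt{|V|\log n})$.

Replace $F_{V,c}$ by $1/\zeta$ times the average of the sampled products, and recurse. When $|V|\le C\log n$, for a large constant $C$, use a table of polynomial size.

The scopes shrink geometrically, and each step multiplies $c|V|$ by at most $1+O(\sqrt{\log n/|V|})$. So $c|V|$ remains bounded. The depth is $O(\log n)$, the size is $n^{O(\log n)}$, and by induction the error on a scope $V$ is at most $(|V|-1)/n$. ∎
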